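# A Log-Concave Gaussian Mechanism for Bayesian Inference on Privatized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a differentially private release is a sum over all confidential databases. We show that the curator can make this sum tractable by publishing slightly more. Consider $n$ i.i.d. records from a finite domain, and any number of clipped sums released by the Gaussian mechanism under $\mu$-Gaussian differential privacy with $\mu<2$. We construct a supplementary Gaussian release, independent of the prior and the model, such that the joint likelihood is log-concave in the data distribution for every output. The privacy parameter becomes $2\sqrt{\operatorname{artanh}(\mu^2/4)}$, so that $\mu=1$ becomes $1.011$. In the worst case over queries, this cost is exactly optimal among Gaussian supplements that give log-concavity for every $n$, and the optimal cost is unbounded for $\mu\ge2$.

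Given the supplement, or a polynomial-size compression of it, a Gibbs sampler imputes the database in an expected $O(n\log n)$ updates and a particle filter approximates the likelihood in polynomial time. This holds for every output and every explicitly listed data distribution. Without the supplement, the same approximation problem is NP-hard at every fixed $\mu>0$. For models given by a simulator, we obtain polynomial-time posterior samplers, accurate on average over releases, in two settings: Lipschitz models with a bounded parameter of fixed dimension, and mixture weights of any dimension under Dirichlet priors with parameters at least one.

## 1 Introduction

Under differential privacy (DP; Dwork et al., 2006), an analyst sees a noisy release $s$ in place of the database $x=(x_1,\dots,x_n)$. If the records are i.i.d. from $P$ and the mechanism has density $m(s\mid x)$, the likelihood is
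$$L_s(P)=\sum_{x}m(s\mid x)\prod_{i=1}^nP(x_i).$$
For a model $\{P_\theta\}$ with prior $\pi_0$, the private posterior is $\pi(\theta\mid s)\propto\pi_0(\theta)L_s(P_\theta)$. The confidential likelihood $\prod_iP(x_i)$ is easy to evaluate and log-concave in $P$. Privatization can destroy both properties.

Chen, Sanghi and Awan (2025) target the private posterior with a particle filter that tempers the privacy budget. Their guarantees are asymptotic in the number of particles, and they identify the sample size, the dimension of the release and the dimension of the parameter as obstacles. This leaves a basic question. At a constant privacy budget, can a high-dimensional release be analyzed through its true likelihood in polynomial time?

For the usual Gaussian mechanism, the worst-case answer is no. We show that it becomes yes if the curator appends suitably weighted higher moments of the same queries. The original answers are left untouched. At $\mu=1$, the privacy parameter grows by about one percent.

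**Our Contributions.** We consider i.i.d. records from a finite domain $\mathcal X$ and a Gaussian release of clipped sums with privacy parameter $\mu<2$.

- We give a supplement with $|\mathcal X|$ coordinates that makes $L_s$ log-concave for every $n$ and $s$. The joint release has privacy parameter $\mu_+$, where $\mu_+^2=4\operatorname{artanh}(\mu^2/4)=\mu^2+\mu^6/48+\cdots$ (Theorem 3).
- We prove that $\mu_+$ is the exact price of this property. For one-way marginals in growing dimension, no Gaussian supplement does better in the limit, and none has bounded cost when $\mu\ge2$ (Theorem 5).
- We compress the supplement to a number of coordinates polynomial in $n$ and $\log|\mathcal X|$. With high probability, this adds at most $4/n^2$ to $\mu_+^2$ and keeps the likelihood within a constant factor of a log-concave function (Proposition 6).
- With either supplement and an explicitly listed $P$, we sample the database and approximate the likelihood in polynomial time for every release (Theorem 7). Without a supplement, approximating the likelihood is NP-hard (Proposition 8).
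- A pool of $O(n^2)$ simulated records can stand in for a simulator, at fixed accuracy on average over releases. This gives polynomial-time posterior sampling for bounded Lipschitz models of fixed dimension (Theorem 10), and for mixture weights of any dimension under log-concave Dirichlet priors (Theorem 11).

All posteriors in our positive results condition on both the original release and the supplement.

**Organization.** Section 2 fixes notation and states the results on polynomials that we use. Section 3 constructs the mechanism and determines its cost. Section 4 develops the inference algorithms, and Section 5 discusses limitations. Proofs are in the appendix.

**Related Work.** Earlier work falls into two groups. The first takes the mechanism as given. It includes rejection sampling (Gong, 2022), data augmentation (Ju et al., 2022), particle filtering (Chen et al., 2025), Hamiltonian Monte Carlo (arXiv:2612.31061), and large-sample approximations (Bernstein and Sheldon, 2018; Awan et al., 2026). Xiong and Ju (2025) obtain explicit convergence rates for databases of two records. For binary records, the posterior under the Gaussian mechanism is an Ising model. The spectral condition of Eldan et al. (2022) then requires $\mu=O(n^{-1/2})$ even for one count, and Mikulincer and Sohn (2025) allow one large interaction direction with polynomially small $\mu$. We know of no earlier polynomial bound for arbitrary queries at constant $\mu$.

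The second group studies pair weights with one positive eigenvalue. Lee, Oh and Seo (2025) proved that these generate Lorentzian polynomials in the sense of Brändén and Huh (2020), and Anari et al. (2021) proved optimal mixing for such polynomials. Both results are inputs to our proofs. Closest to our construction, Guo, Spielman and Zhang (2026) use the weights $1-\langle v_i,v_j\rangle$ to build a rapidly mixing distribution for vector balancing. Related kernel conditions occur in Pick interpolation (Agler and McCarthy, 2002) and for Gibbs point processes (Göbel et al., 2026). Our contribution is to realize these weights as the likelihood of a private mechanism that contains a prescribed release, to find the optimal privacy cost of doing so, and to derive the consequences for inference. Private release of kernel sums goes back to Hall et al. (2013).

## 2 Background

Throughout, $n\ge2$, the record space $\mathcal X$ is finite but may be exponentially large, and $y,y'$ denote single records. We write TV for total variation distance. Running times count real arithmetic operations, evaluations of queries, and draws from the prior, the model and standard distributions.

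### 2.1 Differential Privacy

Two databases are adjacent if they differ in one record. A mechanism satisfies *$\mu$-Gaussian DP* ($\mu$-GDP; Dong et al., 2022) if testing between its outputs on adjacent databases is at least as hard as testing $N(0,1)$ against $N(\mu,1)$. By data processing, the $\chi^2$-divergence between these outputs is then at most $e^{\mu^2}-1$.

We scale queries so that the noise is standard. The *Gaussian mechanism* with feature map $\phi$ releases
$$S=\sum_{i=1}^n\phi(x_i)+Z,\qquad Z\sim N(0,I).$$
Its smallest GDP parameter is the sensitivity $\Delta(\phi)=\max_{y,y'}\|\phi(y)-\phi(y')\|$.

Let $k(y,y')=\langle\phi(y),\phi(y')\rangle$, and let $c(s)$ be the standard normal density. Expanding the square gives
$$m(s\mid x)=c(s)\prod_{i}w(x_i)\prod_{i<j}e^{-k(x_i,x_j)},\qquad w(y)=e^{\langle s,\phi(y)\rangle-k(y,y)/2}.\tag{1}$$
Thus the output affects the records only through $w$. The interaction between records is chosen by the curator.

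### 2.2 Lorentzian Polynomials

We use Lorentzian polynomials only through the following three results.

**F.1** (Lee et al., 2025, Theorem 3.1, after rescaling the variables). Let $W$ be a symmetric matrix with positive entries and exactly one positive eigenvalue, and let $u$ be a positive vector. Then the polynomial
$$g(z)=\sum_{x\in\mathcal X^n}\prod_iu(x_i)z_{x_i}\prod_{i<j}W(x_i,x_j)$$
is Lorentzian.

**F.2** (Brändén and Huh, 2020). A Lorentzian polynomial of degree $n$ is log-concave on the nonnegative orthant. Its polarization is also Lorentzian. The polarization replaces each $z_y^j$ by $\binom nj^{-1}$ times the $j$th elementary symmetric polynomial in $n$ new variables attached to $y$.

**F.3** (Anari et al., 2021, Theorem 1). Suppose a distribution on the $n$-subsets of a finite set has a log-concave generating polynomial. The down-up walk deletes a uniform element and then adds an element with probability proportional to the weight of the resulting set. From any start in the support, it is within TV distance $\eta$ of stationarity after $O(n\log(n/\eta))$ steps.

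## 3 A Log-Concave Gaussian Mechanism

The curator wishes to release queries $a:\mathcal X\to\mathbb R^d$, clipped so that $\|a(y)\|^2\le r$. The usual calibration gives $\mu$-GDP with $\mu=2\sqrt r$. A *supplement* is a second feature map $b:\mathcal X\to\mathbb R^D$, released with independent standard Gaussian noise. The joint release is the Gaussian mechanism with $\phi=(a,b)$.

### 3.1 Mechanism

**Definition 1.** A feature map $\phi$ is *log-concave* if, for every $n$ and every output $s$, the function $P\mapsto\log L_s(P)$ is concave on the probability distributions on $\mathcal X$.

**Proposition 2 (Criterion).** *Fix $y_0\in\mathcal X$. The following are equivalent.*

1. *The feature map $\phi$ is log-concave.*
2. *The matrix $\kappa(y,y')=1-\exp(-\langle\phi(y)-\phi(y_0),\phi(y')-\phi(y_0)\rangle)$ is positive semidefinite.*
3. *The matrix $(e^{-k(y,y')})$ has exactly one positive eigenvalue.*

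Even one noisy sum can fail this test. If a query takes the values $-t,0,t$ with $t>0$, then $\kappa$ has a $2\times2$ block with diagonal entries $1-e^{-t^2}$ and off-diagonal entries $1-e^{t^2}$. Its determinant is negative.

To repair the failure, suppose $r<1$ and define
$$k_2(y,y')=-\log\big(1-\langle a(y),a(y')\rangle\big)-\langle a(y),a(y')\rangle=\sum_{l\ge2}\frac{\langle a(y),a(y')\rangle^l}{l}.\tag{2}$$
This is the Gram matrix of the weighted higher moments $(a(y)^{\otimes l}/\sqrt l)_{l\ge2}$. The *exact supplement* takes $b(y)$ to be column $y$ of the positive semidefinite square root of $k_2$. It has $|\mathcal X|$ coordinates and depends only on the queries.

**Theorem 3 (Log-Concavity and Privacy).** *Let $\|a(y)\|^2\le r=\mu^2/4<1$, and let $b$ be the exact supplement. Then $\phi=(a,b)$ is log-concave, and the joint release is $\mu_+$-GDP, where*
$$\mu_+^2=4\operatorname{artanh}(\mu^2/4).$$
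*Moreover, $\Delta(\phi)\le\Delta(a)/(1-r)$.*

| $\mu$ | 0.5 | 1 | 1.5 |
|---|---|---|---|
| $\mu_+$ | 0.5003 | 1.0108 | 1.5956 |

Composing the privacy guarantees of the two releases separately would overstate the cost. The original bound is attained by opposite query vectors, and for those all even moments cancel.

One consequence of Theorem 3 is that maximum likelihood over any convex family of distributions becomes a convex problem.

**Remark 4 (Adaptive Queries).** The blocks of $a=(a_1,a_2,\dots)$ may be chosen after seeing earlier outputs, as in full-batch private gradient descent, provided that $\sum_t\max_y\|a_t(y)\|^2\le r$ always holds. Release the exact supplement last. For each transcript, the likelihood still has the form (1), so it is log-concave. For a fixed adjacent pair of databases, the squared mean shifts of the rounds sum to at most $\mu_+^2$ along every transcript. Fully adaptive composition (Smith and Thakurta, 2022) states that adaptively chosen GDP parameters with this bound on their sum of squares give $\mu_+$-GDP. Applying it to each adjacent pair proves the same privacy guarantee.

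### 3.2 Optimality

A curator might try to exploit the structure of the domain and add features other than moments. For the most basic high-dimensional queries, this does not help.

**Theorem 5 (The Price of Log-Concavity).** *Fix $r>0$. Let $\mathcal X=\{-1,1\}^d$ and $a(y)=\sqrt{r/d}\,y$, so that $\Delta(a)=\mu=2\sqrt r$. Let $\Delta_d$ be the infimum of $\Delta(\phi)$ over all log-concave feature maps $\phi=(a,b)$, with $b$ of any dimension. Then*
$$\lim_{d\to\infty}\Delta_d^2=\begin{cases}4\operatorname{artanh}(\mu^2/4),&\mu<2,\\ \infty,&\mu\ge2.\end{cases}$$

No symmetry or smoothness is assumed of $b$. By Proposition 2, every log-concave feature map is isometric to the moment map of some vector-valued function. The proof shows that, apart from a low-rank part, the higher moments of this function cannot carry the $d$ marginals. Its linear part must carry them, which forces some pair of opposite records to be far apart.

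### 3.3 A Supplement of Polynomial Size

The exact supplement is too long when $\mathcal X$ is large. Call a supplement *admissible* if
$$|\langle b(y),b(y')\rangle-k_2(y,y')|\le n^{-2}\quad\text{for all }y,y'.\tag{3}$$

**Proposition 6 (Compression).** *Fix $r<1$ and let $\delta\in(0,1)$. There is a random feature map $b$, drawn independently of the data, that is admissible with probability at least $1-\delta$ and has*
$$D=O\big(n^4\log n\cdot\log(n|\mathcal X|/\delta)\big)$$
*coordinates. It can be drawn and evaluated in time polynomial in $D$ and $d$. For every admissible supplement, $\Delta(\phi)^2\le\mu_+^2+4/n^2$, and $L_s$ is within a factor $e^{1/2}$ of a log-concave function.*

The factor $e^{1/2}$ does not limit the analyst's accuracy, because one reweighting step removes it.

## 4 Particle Filter for the Supplemented Release

In this section $r<1$ is fixed, $b$ is admissible, and $\phi=(a,b)$ can be evaluated. Constants may depend on $r$, and $\eta\in(0,1)$ denotes an accuracy.

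### 4.1 Algorithm and Marginal Likelihood

First suppose that $P$ is given as a list of $N$ records with their probabilities. Define
$$H(x)=-\sum_{i<j}\log\big(1-\langle a(x_i),a(x_j)\rangle\big),\qquad \hat H(x)=\sum_{i<j}k(x_i,x_j).$$
By (3), $|H-\hat H|\le1/2$. As in Chen et al. (2025), we temper the privacy budget. We apply the schedule to the interaction alone, using the targets
$$\nu_\beta(x)\propto e^{-\beta H(x)}\prod_iP(x_i)w(x_i),\qquad0\le\beta\le1.$$
The first target is a product distribution, and every target on the path is covered by F.1.

A *Gibbs run* repeatedly redraws a uniformly chosen record from its conditional distribution, and finishes with a uniform permutation of the records. Let $T=\lceil n^2\mu_+^2/4\rceil$. Put $G_t=e^{-H/T}$ for $t<T$, and $G_T=e^{H-\hat H}$.

**Algorithm 1 (Likelihood of a listed distribution)**

1. **[Initialization]** Draw $J=\lceil16(T+1)/\eta^2\rceil$ independent databases from $\nu_0$.
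2. For $t=0,\dots,T$:
   - **[Reweighting]** Let $\hat\rho_t$ be the average of $G_t$ over the particles. If $t=T$, leave the loop.
   - **[Resampling]** Resample the particles with weights $G_t$.
   - **[Propagation]** Apply to each particle an independent Gibbs run for $\nu_{(t+1)/T}$ with $\lceil Cn\log(nJT)\rceil$ updates, where $C$ is a large constant.
3. Return $\hat L=c(s)\big(\sum_yP(y)w(y)\big)^n\prod_{t=0}^T\hat\rho_t$.

**Theorem 7 (Every Release).** *Fix $r<1$ and an admissible supplement. For every $s$ and every listed $P$, the following hold.*

1. *For each $\beta\in[0,1]$, a Gibbs run with $O(n\log(n/\eta))$ updates, started anywhere in the support, is within TV distance $\eta$ of $\nu_\beta$.*
2. *The posterior of $x$ given $s$ and $P$ can be sampled within TV distance $\eta$ using at most $e$ Gibbs runs in expectation, each with $O(n\log(n/\eta))$ updates.*
3. *With probability at least $3/4$, Algorithm 1 returns $\hat L$ with $|\hat L/L_s(P)-1|\le\eta$. It uses $O(n^5\eta^{-2}\log(n/\eta))$ updates.*

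*Both procedures take expected time polynomial in $n,N,d,D$ and $1/\eta$.*

The median of $O(\log(1/\delta))$ repetitions has failure probability at most $\delta$. The numbers of updates do not depend on $d$, $P$ or $s$. The next result shows that the supplement is essential.

**Proposition 8 (Hardness without the Supplement).** *Fix any $r>0$. The input consists of a table of queries with $\|a(y)\|^2\le r$, a listed distribution $P$, a sample size $n$ in unary, and an output $s$. For the Gaussian mechanism with $\phi=a$, it is NP-hard to approximate $L_s(P)$ within a factor of $2$.*

### 4.2 Models Given by a Simulator

Now suppose that we can only sample from $\pi_0$ and $P_\theta$. We replace $P_\theta$ by the empirical distribution of a *pool* of simulated records. Privacy ensures that a small pool suffices, however many queries were released.

**Lemma 9 (Pools).** *Let $P=\sum_{l=1}^p\theta_lP_l$ be a mixture, where $p=1$ is allowed. Let $\hat P_l$ be the empirical distribution of $N>n$ independent draws from $P_l$, independently over $l$, and let $\hat P=\sum_l\theta_l\hat P_l$. For any $\Delta$-GDP mechanism, the output distributions under $\hat P$ and $P$ satisfy*
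$$\mathbb E\,\mathrm{TV}\big(L_\cdot(\hat P),L_\cdot(P)\big)\le\frac{n^2}{2N}+n\sqrt{\frac{e^{\Delta^2}-1}{2N}}.$$

**Algorithm 2 (Posterior sampling from a simulator)**

1. Draw $\theta^{(1)},\dots,\theta^{(M)}$ independently from $\pi_0$.
2. For each $j$, simulate $N=\lceil n^2e^{\Delta(\phi)^2}/\eta^2\rceil$ records from $P_{\theta^{(j)}}$. Let $\hat P^{(j)}$ be their empirical distribution.
3. Estimate each $L_s(\hat P^{(j)})$ with relative error $\eta$ and failure probability $\eta/M$.
4. Select $j$ with probability proportional to its estimate. Sample $x$ from its posterior under $\hat P^{(j)}$ within TV distance $\eta$, and return $(\theta^{(j)},x)$.

The *average error* of a sampler is the TV distance between its output law and the posterior, averaged over a release drawn from the Bayesian model. Define
$$\delta_M=\mathbb E\,\mathrm{TV}\Big(\frac1M\sum_{j=1}^MP_{\theta^{(j)}}^{\otimes n},\ \int P_\theta^{\otimes n}\,\pi_0(d\theta)\Big).$$
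This measures the error of importance sampling from the prior when the confidential data are observed. It does not involve the mechanism.

**Theorem 10 (General Models).** *Fix $r<1$ and an admissible supplement. Algorithm 2 has average error at most $\delta_M+6\eta$. Its expected running time is polynomial in $M,n,d,D$ and $1/\eta$. If the parameter space can be split into $K$ cells within which $\mathrm{TV}(P_\theta,P_{\theta'})\le\eta/n$, then $\delta_M\le\eta+\frac12\sqrt{K/M}$.*

In particular, suppose that $\theta\mapsto P_\theta$ is Lipschitz in TV on a bounded subset of $\mathbb R^p$, with the dimension, diameter and Lipschitz constant fixed. Then $M=O((n/\eta)^p\eta^{-2})$ gives average error $O(\eta)$ in polynomial time, under any prior that can be sampled.

### 4.3 High-Dimensional Parameters

When the model is linear in $\theta$, log-concavity also removes the exponential dependence on $p$. Let $P_\theta=\sum_{l=1}^p\theta_lP_l$, with fixed components and $\theta$ in the simplex. Contingency tables are the case where the components are point masses.

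The *two-block sampler* alternates two steps. It draws the records and their component labels given $(\theta,s)$. It then draws $\theta$ given the labels, as one would without privacy.

**Theorem 11 (Mixture Weights).** *Fix $r<1$ and an admissible supplement. Suppose the prior has a positive log-concave density on the open simplex. For every $s$ and $p$, the $\theta$-chain of the two-block sampler has spectral gap at least $c_0/n^2$, where $c_0>0$ is universal. Started from the prior, it is within TV distance $\eta$ of $\pi(\theta\mid s)$ after*
$$O\big(n^2(n\|s\|+n^2+\log(1/\eta))\big)$$
*iterations. If the prior is Dirichlet with all parameters at least $1$ and the components can be simulated, then $\pi(\theta\mid s)$ can be sampled with average error $\eta$ in expected time polynomial in $n,p,d,D$ and $1/\eta$.*

## 5 Discussion and Directions for Future Work

The difficulty of inference on privatized data depends on how the release is designed. For clipped Gaussian queries with $\mu<2$, a model-independent supplement turns an NP-hard likelihood approximation into a polynomial-time one. Theorems 3 and 5 determine the worst-case privacy cost of restoring log-concavity with a Gaussian supplement.

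The method needs the curator's cooperation, and it does not compute the posterior given the original release alone. The hardness result concerns worst-case outputs, while the guarantees for simulators are averages over outputs of the model. We have not run experiments. The exact supplement and the Gibbs sampler are simple to implement on moderate domains, but the exponents in Proposition 6 and Algorithm 1 are large.

Two questions remain open. Theorem 5 limits log-concavity for Gaussian supplements, so other approaches may still give polynomial-time inference when $\mu\ge2$. It is also unknown to us whether a pure $\epsilon$-DP mechanism can combine the accuracy of the Laplace mechanism with a log-concave likelihood for arbitrary queries.

## Appendix A. Proofs and Technical Details

### A.1 Properties of the Mechanism

**Proof of Proposition 2.** Let $u(y)=e^{-k(y,y_0)+k(y_0,y_0)/2}$. Then
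$$e^{-k(y,y')}=u(y)\big(1-\kappa(y,y')\big)u(y').$$
A rank-one matrix minus a positive semidefinite matrix has at most one positive eigenvalue. Since the entries here are positive, 2 implies 3. By (1), F.1 and F.2, statement 3 implies 1.

Assume 1. Translating $\phi$ only translates the output, so we may take $\phi(y_0)=0$. Choose $s=0$. Then $w$ does not depend on $n$, $w(y_0)=1$, and $\kappa(y_0,\cdot)=0$. For a vector $h$ with $\sum_yh(y)=0$, put
$$q(h)=\sum_{y,y'}\kappa(y,y')w(y)h(y)w(y')h(y').$$
A pair weight differs from $1$ only if both records differ from $y_0$. Hence, as a polynomial in $t$,
$$\frac{L_0(\delta_{y_0}+th)}{c(0)}=(1+t\langle w,h\rangle)^n-\binom n2t^2q(h)+O(t^3).$$
The Hessian of $\log L_0$ is nonpositive in the direction $h$ at interior points of the simplex, and by continuity at $\delta_{y_0}$. Therefore
$$n\langle w,h\rangle^2+n(n-1)q(h)\ge0.$$
Letting $n\to\infty$ gives $q(h)\ge0$. The entries of $h$ away from $y_0$ are arbitrary, so $\kappa$ is positive semidefinite. ∎

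**Proof of Theorem 3.** Write $a=a(y)$ and $a'=a(y')$. By (2), $e^{-k(y,y')}=1-\langle a,a'\rangle$. This matrix has positive entries and is the all-ones matrix minus a Gram matrix. Proposition 2 therefore gives log-concavity. Next,
$$\exp\Big(\tfrac12\|\phi(y)-\phi(y')\|^2\Big)=\frac{1-\langle a,a'\rangle}{\sqrt{(1-\|a\|^2)(1-\|a'\|^2)}}\le\frac{1+r}{1-r},\tag{4}$$
so $\Delta(\phi)^2\le4\operatorname{artanh}r$.

For the last claim, telescoping gives $\|a^{\otimes l}-a'^{\otimes l}\|\le l\,r^{(l-1)/2}\|a-a'\|$. Hence
$$\|\phi(y)-\phi(y')\|^2\le\sum_{l\ge1}l\,r^{l-1}\|a-a'\|^2=\frac{\|a-a'\|^2}{(1-r)^2}.\qquad∎$$

**Proof of Proposition 6.** We sketch tensor powers recursively, as in work on polynomial kernels (Ahle et al., 2020). If $G$ has $D'$ rows of independent $N(0,1/D')$ entries, then for fixed $u,v$ and $\gamma\in(0,1)$, the standard Gaussian projection bound is
$$\Pr\big(|\langle Gu,Gv\rangle-\langle u,v\rangle|>\gamma\|u\|\|v\|\big)\le4e^{-D'\gamma^2/8}.$$
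Choose $K=O(\log n)$ with $r^K/(1-r)\le1/(2n^2)$, and put
$$\gamma=\min\Big\{\frac{1-r}{4n^2},\frac1K\Big\},\qquad D'=\big\lceil8\gamma^{-2}\log(4K|\mathcal X|^2/\delta)\big\rceil.$$
With independent matrices $G^{(l)}$ of this kind, define
$$u_1=a,\qquad u_l=G^{(l)}(u_{l-1}\otimes a),\qquad b=(u_l/\sqrt l)_{l=2}^K.$$

Condition successively on the earlier matrices and take a union bound. With probability at least $1-\delta$, the projection error is within the stated tolerance at every level for every pair of records. On this event, induction gives $\|u_l(y)\|^2\le(1+\gamma)^{l-1}r^l$.

Let $e_l$ be the largest difference between $\langle u_l(y),u_l(y')\rangle$ and $\langle a(y),a(y')\rangle^l$. Then $e_1=0$ and $e_l\le re_{l-1}+\gamma(1+\gamma)^{l-2}r^l$. It follows that
$$e_l\le\big((1+\gamma)^{l-1}-1\big)r^l\le2\gamma l\,r^l\qquad(l\le K).$$
The total error is at most $2\gamma/(1-r)+r^K/(1-r)\le n^{-2}$, which is (3).

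Under (3), each squared distance changes by at most $4/n^2$. Also $|H-\hat H|\le1/2$. Replacing $\hat H$ by $H$ in (1) thus changes $L_s$ by a factor of at most $e^{1/2}$, and the resulting polynomial is log-concave by F.1 and F.2. ∎

### A.2 On the Optimality of the Privacy Cost

In this subsection, $y$ is uniform on $\{-1,1\}^d$. For a function $F$ with values in a Hilbert space, let $W_1(F)=\sum_{j=1}^d\|\mathbb E\,y_jF(y)\|^2$. By Bessel's inequality,
$$W_1(F)\le\tfrac14\,\mathbb E\|F(y)-F(-y)\|^2\le\mathbb E\|F\|^2.\tag{5}$$

**Lemma 12.** *Let $f,g$ be functions with values in Euclidean unit balls. If $\operatorname{tr}[(\mathbb Eff^\top)^2]\le1/K$ and $\operatorname{tr}[(\mathbb Egg^\top)^2]\le1/K$, then $W_1(f\otimes g)\le(3/K)^{1/4}$.*

**Proof.** Put $A_j=\mathbb E\,y_jfg^\top$ and $B(y)=\sum_jy_jA_j$. Then
$$W_1(f\otimes g)=\mathbb E\,f^\top Bg\le\mathbb E\|B\|_{\rm op}\le\big(\mathbb E\operatorname{tr}[(BB^\top)^2]\big)^{1/4}.$$
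Let $X=\sum_jA_jA_j^\top$ and $Y=\sum_jA_j^\top A_j$. Bessel's inequality gives $X\preceq\mathbb Eff^\top$ and $Y\preceq\mathbb Egg^\top$.

We now use the usual fourth-moment computation for matrix Rademacher sums. Only paired indices contribute to $\mathbb E\operatorname{tr}[(BB^\top)^2]$. The two noncrossing pairings give $\operatorname{tr}X^2$ and $\operatorname{tr}Y^2$. The crossing pairing gives
$$\sum_{j,l}\operatorname{tr}[(A_jA_l^\top)^2]\le\sum_{j,l}\|A_jA_l^\top\|_F^2=\operatorname{tr}Y^2.$$
Terms with four equal indices are nonnegative and have only been overcounted. The fourth moment is therefore at most $3/K$. ∎

**Proof of Theorem 5.** Theorem 3 gives the upper bound. For the lower bound, fix $\Delta<\infty$ and suppose that, for arbitrarily large $d$, some log-concave $\phi=(a,b)$ has sensitivity at most $\Delta$. It suffices to prove that $r\le\tanh(\Delta^2/4)$.

*Step 1. Representation.* By Proposition 2, $\kappa(y,y')=\langle v(y),v(y')\rangle$ for some vectors $v(y)$, and $\|v(y)\|^2\le R^2:=1-e^{-\Delta^2}$. Define $\Phi(v)=(v^{\otimes l}/\sqrt l)_{l\ge1}$. Then
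$$\langle\Phi(v(y)),\Phi(v(y'))\rangle=-\log(1-\kappa(y,y'))=\langle\phi(y)-\phi(y_0),\phi(y')-\phi(y_0)\rangle.$$
Since $a$ is a coordinate projection of $\phi$, there is a linear contraction $U$ with $U\Phi(v(y))=a(y)-a(y_0)$.

Define the linear functional $\Lambda(F)=d^{-1/2}\,\mathbb E\langle UF(y),y\rangle$. It satisfies $\Lambda(\Phi(v))=\sqrt r$. By Cauchy–Schwarz,
$$|\Lambda(F)|\le\sqrt{W_1(F)}.\tag{6}$$
If $F$ takes values in the unit ball of a fixed subspace of dimension $q$, the same argument gives $|\Lambda(F)|\le\sqrt{q/d}$. This is because the restriction of $U$ to that subspace has squared Frobenius norm at most $q$.

*Step 2. Reduction to the linear part.* Fix integers $K$ and $L$. Write $v=v_0+v_1$, where $v_0$ is the projection onto the top $K$ eigenvectors of $\mathbb Evv^\top$. The matrix $\mathbb Ev_1v_1^\top$ has trace at most $1$ and norm at most $1/K$. For independent $y,y'$, it follows that
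$$\mathbb E\langle v_1(y),v_1(y')\rangle^2=\operatorname{tr}[(\mathbb Ev_1v_1^\top)^2]\le1/K.\tag{7}$$

Let $\Psi$ be the derivative of $\Phi$ at $v_0$ in the direction $v_1$. In the expansion of $(v_0+v_1)^{\otimes l}$, it collects the terms with exactly one factor $v_1$. We bound $\Lambda(\Phi(v)-\Psi)$ in three parts.

- The components of degree $l>L$ have total norm at most $2(\sum_{l>L}R^{2l})^{1/2}$.
- For $l\le L$, the term $v_0^{\otimes l}$ lies in a fixed subspace of dimension at most $K^L$.
- Every remaining term has at least two factors $v_1$. After permuting factors, it equals $v_1\otimes g$, where $g$ contains a factor $v_1$. Since $|\langle g(y),g(y')\rangle|\le|\langle v_1(y),v_1(y')\rangle|$, (7) shows that Lemma 12 applies.

Together with (5) and (6), these bounds give
$$|\sqrt r-\Lambda(\Psi)|\le2\Big(\sum_{l>L}R^{2l}\Big)^{1/2}+L\sqrt{K^L/d}+L2^L(3/K)^{1/8}.\tag{8}$$

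*Step 3. Opposite records.* Fix $y$, and use primes for values at $-y$. Put
$$\xi=\frac12\Big(\frac{\|v_1\|^2}{1-\|v_0\|^2}+\frac{\|v_1'\|^2}{1-\|v_0'\|^2}\Big),\qquad\zeta=-\frac{\langle v_1,v_1'\rangle}{1-\langle v_0,v_0'\rangle},\qquad\tau=\frac{\xi+\zeta}2.$$
The vectors $v_1,v_1'$ are orthogonal to $v_0,v_0'$. Differentiating the kernel $-\log(1-\langle v,v'\rangle)$ once in each argument therefore gives $\langle\Psi,\Psi'\rangle=-\zeta$ and $\|\Psi\|^2+\|\Psi'\|^2=2\xi$. Hence $\|\Psi-\Psi'\|^2=4\tau$.

We have $(1-\langle v_0,v_0'\rangle)^2\ge(1-\|v_0\|^2)(1-\|v_0'\|^2)$. This implies $|\zeta|\le\xi<1$, so $0\le\tau\le\xi$. The same inequality, the identity in (4) applied to $v$, and the arithmetic–geometric mean inequality yield
$$e^{\Delta^2/2}\ge\frac{1-\langle v,v'\rangle}{\sqrt{(1-\|v\|^2)(1-\|v'\|^2)}}\ge\frac{1+\zeta}{1-\xi}=1+\frac{2\tau}{1-\xi}\ge\frac{1+\tau}{1-\tau}.$$
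Thus $\tau\le\tanh(\Delta^2/4)$ for every $y$. By (5) and (6), $|\Lambda(\Psi)|^2\le\tanh(\Delta^2/4)$.

Finally, in (8) let $d\to\infty$, then $K\to\infty$, and then $L\to\infty$. This proves $r\le\tanh(\Delta^2/4)$. ∎

### A.3 On Sampling and the Marginal Likelihood

**Proof of Theorem 7.** *Part 1.* Restrict $\mathcal X$ to the support of $P$. For $\beta\in[0,1]$ and $|t|<1$, we have $(1-t)^\beta=1-\sum_{l\ge1}c_lt^l$ with all $c_l\ge0$. The matrix $(1-\langle a(y),a(y')\rangle)^\beta$ is therefore the all-ones matrix minus a positive semidefinite matrix.

By F.1, the polynomial $\sum_\alpha p_\alpha z^\alpha$ is Lorentzian, where $p_\alpha$ is the probability of the histogram $\alpha$ under $\nu_\beta$. By F.2, its polarization defines a distribution to which F.3 applies. The ground set consists of $n$ copies of each record, and a subset with histogram $\alpha$ has weight $p_\alpha/\prod_y\binom n{\alpha_y}$.

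Suppose a down step leaves the histogram $\alpha$. The up step adds a copy of $y$ with probability proportional to
$$(n-\alpha_y)\,p_{\alpha+e_y}\binom n{\alpha_y}\Big/\binom n{\alpha_y+1}=(\alpha_y+1)\,p_{\alpha+e_y}.$$
This is proportional to the Gibbs conditional probability of $y$. The histograms of the two chains thus evolve identically, and F.3 bounds their mixing time. Since $\nu_\beta$ is exchangeable, the final permutation transfers the bound to databases.

*Part 2.* Propose from $\nu_1$ and accept with probability $e^{-1/2}G_T\in[e^{-1},1]$. By (1), an accepted exact proposal has the required posterior distribution. Replacing the proposal by a Gibbs run with error $\eta/(2e)$ changes the accepted law by at most $\eta$.

*Part 3.* We follow the usual analysis of product estimators (Dyer and Frieze, 1991). Telescoping gives
$$L_s(P)=c(s)\Big(\sum_yP(y)w(y)\Big)^n\prod_{t=0}^T\mathbb E_{\nu_{t/T}}G_t.$$
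The range of $H$ has length at most $\binom n2\log\frac{1+r}{1-r}\le T$. Hence $\max G_t\le e\min G_t$ for every $t$, and each $G_t$ has relative variance at most $(e-1)^2/4<1$.

Given the past, the propagated particles are independent. By Part 1, each is within $1/(8JT)$ of its target. The whole particle array can therefore be coupled to independent exact draws, with failure probability at most $1/8$.

For exact draws, $\hat L$ is unbiased and has relative variance at most $(1+1/J)^{T+1}-1\le\eta^2/8$. Chebyshev's inequality adds a failure probability of at most $1/8$. The number of updates is $O(JTn\log(nJT))$, and each update can be performed by listing its $N$ conditional weights. ∎

**Proof of Proposition 8.** We reduce from MAX-CUT. Given a graph $(V,E)$, let $U$ be the smallest possible number of uncut edges. Fix a rational $c>0$ with $c^2\le r$, and define
$$\vartheta(t)=\sum_{j\in\mathbb Z}e^{-c^2(t+j)^2/2},\qquad g(t)=\log\frac{\vartheta(0)}{\vartheta(t)},\qquad\gamma=g(1/2).$$
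By Poisson summation, $\vartheta$ has positive Fourier coefficients. Hence $g(t)\ge c_1\operatorname{dist}(t,\mathbb Z)^2$ for some $c_1>0$. The function $g$ is also periodic and Lipschitz.

*An energy function.* For $t\in\mathbb R^V$, take the affine form $t_u-t_v-1/2$ for each edge, and $B$ copies of $2t_u$ for each vertex. Let $F$ be the number of forms, and let $\mathcal E(t)$ be the sum of $g$ over them. On $(\frac12\mathbb Z)^V$, the energy is $\gamma$ times the number of uncut edges of the corresponding cut.

Let $\delta_u=\operatorname{dist}(t_u,\frac12\mathbb Z)$. Rounding $t$ changes the edge terms by $O(|V|\sum_u\delta_u)$, while the vertex terms are at least $4Bc_1\sum_u\delta_u^2$. For a suitable $B=O(|V|^3)$, it follows that $\mathcal E(t)\ge\gamma(U-1/4)$ for all $t$.

*The instance.* Repeat the list of forms $R$ times to get $\ell_1,\dots,\ell_d$, where $d=RF$. Choose an even integer $Q\in[2\sqrt d,2\sqrt d+2]$, and set
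$$\lambda=2d^3,\qquad n=d\lambda+|V|+2(d^2+|V|Q)^2.$$
There are three kinds of records.

- For each $j\le d$, one record has feature $ce_j$ and probability $\lambda/n$.
- For each vertex $u$, one record has feature $(c/Q)(\partial\ell_j/\partial t_u)_{j\le d}$ and probability $1/n$.
- A null record has feature $0$ and the remaining probability.

All features have norm at most $c$. Set $s_j=c(\lambda-\ell_j(0))$. If the counts are $N_j$ and $N_u$, and $t_u=N_u/Q$, then
$$m(s\mid x)=(2\pi)^{-d/2}\prod_{j\le d}e^{-c^2(N_j-\lambda+\ell_j(t))^2/2}.$$

*Bounds on the likelihood.* The counts are independent Poisson variables conditioned on having total $n$. For an integer mean $\lambda$, the modal Poisson probability satisfies $p_\lambda\ge1/(e\sqrt\lambda)$, and the probability of $\lambda+j$ lies between $p_\lambda(1-j^2/\lambda)$ and $p_\lambda$. Put $A=((2\pi)^{-1/2}p_\lambda\vartheta(0))^d$. Dropping the constraint on the total and summing over the $N_j$ gives
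$$L_s(P)\le e\sqrt n\,A\,e^{-R\gamma(U-1/4)}.$$

For a lower bound, fix $N_u\in\{0,Q/2\}$ according to an optimal cut. This has Poisson probability at least $(eQ^Q)^{-|V|}$. Restrict to $|N_j-\lambda|\le d$. For large $d$, the sum over each $N_j$ is at least $(1-1/d)p_\lambda\vartheta(\ell_j(t))$. The null count required to make the total $n$ has Poisson probability at least $1/(2e\sqrt n)$. Hence
$$L_s(P)\ge(8e\sqrt n)^{-1}(eQ^Q)^{-|V|}A\,e^{-R\gamma U}.$$

Take $R=(|V|F)^3$. The instance has polynomial size, and $|V|Q\log Q+\log n=o(R)$. Any factor-$2$ approximation $\hat L$ therefore satisfies
$$-\frac{\log(\hat L/A)}{R\gamma}\in\big[U-\tfrac14-o(1),\ U+o(1)\big].$$
The numbers $\log A$ and $\gamma$ can be computed to the required precision in polynomial time, so rounding recovers $U$ for all large graphs. ∎

### A.4 On Posterior Sampling

**Proof of Lemma 9.** The argument is a form of privacy amplification by subsampling (Kasiviswanathan et al., 2011). By convexity, we may condition on the component labels. Suppose that $n_l$ records come from component $l$. Drawing them from the pools without replacement changes their law by at most $n^2/(2N)$ in TV. After this change, the marginal law of $S$ is the true one given the labels.

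Let $\Xi=(\Xi_j)$ list all pool entries. An entry $j$ of pool $l$ is selected with probability $q_j=n_l/N$. Given $\Xi$, the law of $S$ is $(1-q_j)Q_0+q_jQ_1$, where $Q_1$ conditions on selecting $j$ and $Q_0$ on not selecting it. The law $Q_0$ does not depend on $\Xi_j$.

If $q_j>0$, replacing a uniformly chosen selected entry of pool $l$ by $j$ couples the two selections so that the databases are adjacent. Joint convexity of $\chi^2$ gives $\chi^2(Q_1\|Q_0)\le e^{\Delta^2}-1$. The conditional mutual information therefore satisfies
$$I(\Xi_j;S\mid\Xi_{-j})\le\mathbb E\,\mathrm{KL}\big((1-q_j)Q_0+q_jQ_1\,\|\,Q_0\big)\le q_j^2(e^{\Delta^2}-1).$$
The entries are independent, so the chain rule gives
$$I(\Xi;S)\le\sum_jI(\Xi_j;S\mid\Xi_{-j})\le\frac{n^2}N(e^{\Delta^2}-1).$$
Pinsker's inequality completes the proof. ∎

**Proof of Theorem 10.** Let $\mathsf P$ be the true law of $(\theta,x,S)$. Let $\mathsf Q_\Xi$ be a substitute model, with the same mechanism, built from independent randomness $\Xi$. Sampling from the posterior of $\mathsf Q_\Xi$ has average error at most
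$$\mathbb E\,\mathrm{TV}(\mathsf Q_\Xi^S,\mathsf P^S)+\mathrm{TV}(\mathbb E\,\mathsf Q_\Xi,\mathsf P),\tag{9}$$
where the superscript denotes the marginal of $S$. Indeed, the average error is the TV distance between $\mathsf P$ and the joint law of the output and $S$. Drawing $S$ from $\mathsf Q^S_\Xi$ instead changes this joint law by at most the first term, and makes it equal to $\mathbb E\,\mathsf Q_\Xi$.

For Algorithm 2, the substitute model chooses $j$ uniformly, sets $\theta=\theta^{(j)}$, and draws the records from $\hat P^{(j)}$. By data processing and Lemma 9, the first term of (9) is at most $\delta_M+\eta/2+\eta/\sqrt2$. The second is at most the probability of drawing a pool entry twice, which is at most $n^2/(2N)\le\eta/2$. Their sum is at most $\delta_M+2\eta$.

Except with probability $\eta$, all likelihood estimates are accurate, and the selection probabilities then change by at most $2\eta$ in TV. The final draw adds $\eta$. The total is at most $\delta_M+6\eta$, and Theorem 7 gives the running time.

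For the bound on $\delta_M$, replace each $P_\theta^{\otimes n}$ by its prior average over the cell containing $\theta$. This costs at most $\eta$. If the cells have prior probabilities $p_1,\dots,p_K$, the remaining error is at most $\frac12\sum_i\sqrt{p_i/M}\le\frac12\sqrt{K/M}$. ∎

**Proof of Theorem 11.** We use the conductance method; see Lee and Zhang (2024) for other applications to data augmentation. Write $\pi=\pi(\cdot\mid s)$, and let $\mathcal K$ be the transition kernel on $\theta$.

*Isoperimetry.* The Hilbert distance on the open simplex is
$$h(\theta,\theta')=\log\max_{l,l'}\frac{\theta_l\theta'_{l'}}{\theta'_l\theta_{l'}},$$
and the cross-ratio distance is $e^h-1$. Lovász and Vempala (2007) prove the following for a log-concave probability measure $\pi^*$ on a convex body. If $A_1,A_2,A_3$ is a measurable partition and $A_1,A_2$ are at cross-ratio distance at least $t$, then $\pi^*(A_3)\ge t\,\pi^*(A_1)\pi^*(A_2)$.

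By Proposition 6, $\pi$ is within a factor $e$ of such a measure. Hence, if $A_1$ and $A_2$ are at Hilbert distance at least $t$,
$$\pi(A_3)\ge e^{-3}t\,\pi(A_1)\pi(A_2).\tag{10}$$

*Overlap.* The conditional weight of a labeled database depends on $\theta$ only through $\prod_l\theta_l^{n_l}$, where $n_l$ counts the labels. The ratio of its conditional probabilities at $\theta$ and $\theta'$ is thus at least $e^{-nh(\theta,\theta')}$. Consequently,
$$\mathrm{TV}\big(\mathcal K(\theta,\cdot),\mathcal K(\theta',\cdot)\big)\le n\,h(\theta,\theta').$$

*Conductance.* Let $\pi(A)\le1/2$. Define
$$A_1=\{\theta\in A:\mathcal K(\theta,A^c)<1/4\},\qquad A_2=\{\theta\in A^c:\mathcal K(\theta,A)<1/4\},$$
and let $A_3$ be the rest. The overlap bound puts $A_1$ and $A_2$ at Hilbert distance at least $1/(2n)$. By reversibility, the stationary flow out of $A$ is at least $\pi(A_3)/8$.

If $\pi(A_1)\le\pi(A)/2$ or $\pi(A_2)\le\pi(A^c)/2$, then $\pi(A_3)\ge\pi(A)/2$. Otherwise, (10) gives $\pi(A_3)\ge e^{-3}\pi(A)/(16n)$. The conductance is therefore at least $e^{-3}/(128n)$. Cheeger's inequality (Lawler and Sokal, 1988) gives a spectral gap of at least $c_0/n^2$.

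*Convergence.* A two-block kernel is positive semidefinite on $L^2(\pi)$, so its gap controls the decay of $\chi^2$. Let $B=\max_y\|\phi(y)\|=O(1)$. Then
$$\frac{d\pi_0}{d\pi}\le\frac{\max_xm(s\mid x)}{\min_xm(s\mid x)}\le\exp\big(2nB\|s\|+n^2B^2/2\big),$$
which yields the stated number of iterations.

*Implementation.* Replace each component by a pool of the size used in Algorithm 2. By Lemma 9 and (9), this costs at most $2\eta$ in average error. The bounds above apply to the resulting mixture.

The first block is sampled by Theorem 7, treating a label together with its record as one record. We give each iteration an error of $\eta$ divided by the number of iterations. The second block is a Dirichlet draw. The total average error is at most $4\eta$. Since $\mathbb E\|S\|\le nB+\sqrt{d+D}$, the expected running time is polynomial. Replacing $\eta$ by $\eta/4$ completes the proof. ∎
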